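\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof for mirror descent actor-critic]{Mirror descent actor-critic for entropy regularised MDPs: a short proof of stability and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the stability and convergence theorems of Zorba, \v{S}i\v{s}ka and Szpruch for policy mirror descent with a linear temporal difference (TD) critic in entropy regularised MDPs on Polish spaces.
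Constants added to the critic's outputs do not affect the actor, and we choose them so that the running average of the outputs remains a supersolution of the Bellman equation.
The double loop scheme then obeys one scalar inequality, which gives stability and convergence together.
The conclusions are also stronger. A fixed number of TD steps per policy update yields linear convergence, a logarithmically growing number yields the sharp rate, and concentrability is not needed.
The same lemmas cover the single loop scheme.
\end{abstract}

\maketitle

\section{Introduction}

Actor-critic methods solve a reinforcement learning problem by alternating two tasks. The critic estimates the cost of following the current policy, usually by temporal difference (TD) learning, and the actor uses the estimate to improve the policy. When the objective is regularised by relative entropy, mirror descent is a natural choice of actor, and with an exact critic it converges linearly \cite{cen,lan}.

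On a general action space the relative entropy is unbounded, and an inexact critic creates a feedback loop. A poor estimate can increase the entropy term, which enlarges the function to be estimated, which can worsen the next estimate. Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} showed that enough TD steps control this loop. Their main result, \cite[Theorems 4.4--4.6]{zss}, concerns $M(n)$ TD steps before the $n$th policy update. If $M(n)$ grows logarithmically, the iterates are bounded and the best value gap is $O(1/n)$. If it grows linearly and a concentrability coefficient is finite, the gap decays geometrically.

This paper proves that result from one observation. Once raised by a suitable multiple of its own error, any estimate of $Q^\pi$ is a supersolution of the Bellman equation for $\pi$. Raising the estimate does not change the next policy, and a mirror descent step preserves supersolutions.

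\subsection{Related works}

The proof in \cite{zss} first obtains stability from recursions for the critic norm and the log-densities, together with an approximate policy improvement lemma. It then derives the two rates by separate arguments in the style of \cite{lan}, based on the three point and performance difference lemmas. A continuous-time version is studied in \cite{zssflow}.

The closest argument to ours is the tabular analysis of Cen, Cheng, Chen, Wei and Chi \cite{cen}, extended in \cite{zhan}. From it we take the idea of representing the policy by a running average of $Q$-estimates and measuring that average in the supremum norm. For inexact evaluation, those papers assume a bound on the evaluation error and combine approximate policy improvement with a linear system in three error quantities. Nanda and Chen \cite{nanda} also study such an average through monotone affine Bellman operators, starting from policy improvement.

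One-sided Bellman inequalities are familiar from modified policy iteration \cite{puterman}. Liu, Li and Wei \cite{liutd} enforce one in mirror descent by adding a constant to the initial critic. Chen, Li, Sun and Wei \cite{chen} use a decaying constant correction, the three point lemma and a weighted potential to prove linear convergence for regularised tabular MDPs with one TD step. The critic updates in these two papers preserve order, which a TD step with linear features need not do. We adapt their device by shifting every estimate according to its own error and imposing the inequality on the average. This asks nothing of the critic's dynamics, and it replaces the improvement lemma and the linear system of \cite{cen} by a single recursion. For sampled tabular actor-critic with a fixed number of TD steps, see \cite{labbi}.

Our estimate for the critic is a variant of the mean-path argument of \cite{tvr,bhandari}, with the occupancy measure used as in \cite{zssflow}. The sharp rate that we obtain was found for the exact tabular method in \cite{liuelem}.

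\subsection{Contributions}

\begin{itemize}
\item We prove the main result of \cite{zss} from one lemma on the critic, one on the actor, and the scalar inequality \eqref{eq:master} that joins them. There is no separate stability argument, policy improvement lemma, three point lemma or change of measure. The only results quoted are the dynamic programming principle, the Gibbs variational formula and Pinsker's inequality.
\item The proof gives more. A constant $M(n)$ suffices for stability and linear convergence (Theorem \ref{thm:stable}). Logarithmic growth gives the sharp rate, for the last iterate and uniformly in the state (Theorem \ref{thm:sharp}). Corollary \ref{cor:zss} recovers the statements of \cite{zss}. One step size condition printed there differs from the one used in its proof and has to be corrected; see Remark \ref{rem:step}.
\item The same lemmas give the single loop results of \cite{zss}, as well as linear convergence of the single loop for every discount factor when the actor is slow enough. This is the content of Section \ref{sec:single}, on which the main result does not depend.
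\end{itemize}

\subsection{Entropy regularised Markov Decision Processes}

Notation is collected in Appendix \ref{app:notation}; in particular, $\|\cdot\|$ is the supremum norm. Let $S$ and $A$ be Polish spaces, $P\in\mathcal P(S|S\times A)$ a transition kernel and $c\in B_b(S\times A)$ a cost. Fix $\gamma\in(0,1)$, $\tau>0$ and $\mu\in\mathcal P(A)$. The value functions of a policy $\pi\in\mathcal P(A|S)$ are
\[
V^\pi(s)=\mathbb E^\pi_s\sum_{k=0}^\infty\gamma^k\big(c(s_k,a_k)+\tau\KL(\pi|\mu)(s_k)\big),
\qquad Q^\pi=c+\gamma PV^\pi .
\]
We work in the class $\Pi_\mu=\{\pi_f: f\in B_b(S\times A)\}$, where
\[
\pi_f(da|s)\propto e^{-f(s,a)/\tau}\mu(da).
\]
Adding a constant to $f$ leaves $\pi_f$ unchanged.

We use the dynamic programming principle in the following form \cite[Appendix B]{fisher}. For $\pi\in\Pi_\mu$ the function $V^\pi$ is bounded and
\begin{equation}\label{eq:bellman}
V^\pi=\pi Q^\pi+\tau\KL(\pi|\mu).
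\end{equation}
The function $V^*=\inf_\pi V^\pi$ belongs to $B_b(S)$ and equals $V^{\pi^*}$, where $\pi^*=\pi_{Q^*}$ and $Q^*=c+\gamma PV^*$. In particular $Q^*\le Q^\pi$.

For $\pi\in\Pi_\mu$ the Bellman operator is
\begin{equation}\label{eq:T}
\T^\pi f:=c+\gamma P\big(\pi f+\tau\KL(\pi|\mu)\big)=Q^\pi+\gamma P^\pi(f-Q^\pi).
\end{equation}
It is affine and order preserving, and its iterates converge uniformly to $Q^\pi$. Supersolutions therefore dominate $Q^\pi$:
\begin{equation}\label{eq:comparison}
\T^\pi f\le f\quad\Longrightarrow\quad Q^\pi\le f .
\end{equation}

\section{Mirror Descent and Temporal Difference}\label{sec:scheme}

Fix measurable features $\phi:S\times A\to\mathbb R^N$ and a measure $\beta\in\mathcal P(S\times A)$. The critic is $Q_\theta=\langle\theta,\phi\rangle$, and it is trained with the semi-gradient
\[
g(\theta,\pi)=\int_{S\times A}(Q_\theta-\T^\pi Q_\theta)(s,a)\,\phi(s,a)\,d^\pi_\beta(ds,da),
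\qquad d^\pi_\beta=(1-\gamma)\sum_{k=0}^\infty\gamma^k\beta(P^\pi)^k .
\]
Algorithm \ref{alg} is the double loop scheme of \cite{zss}. Taking $M\equiv1$ gives the single loop scheme.

\begin{algorithm}[H]
\caption{}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $h,\lambda>0$, integers $M(n)\ge1$, $\theta^0\in\mathbb R^N$, $\pi^0\in\Pi_\mu$
\FOR{$n=0,1,2,\ldots$}
\STATE obtain $\theta^{n+1}$ from $\theta^n$ by $M(n)$ applications of $\theta\mapsto\theta-h\,g(\theta,\pi^n)$
\STATE for every $s\in S$, set
\[
\pi^{n+1}(\cdot|s)=\argmin_{m\in\mathcal P(A)}\left\{\int_A\Big(Q_{\theta^{n+1}}+\tau\log\frac{d\pi^n}{d\mu}\Big)(s,a)\,m(da)+\frac1\lambda\KL\big(m|\pi^n(\cdot|s)\big)\right\}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{zss} the actor's objective is centred and integrated over states, and the minimiser used in the proofs is the statewise one above. The Gibbs variational formula \cite[Proposition 1.4.2]{dupuis} says that, for bounded measurable $w$ and $\nu\in\mathcal P(A)$, the unique minimiser of $\int w\,dm+\KL(m|\nu)$ over $\mathcal P(A)$ is proportional to $e^{-w}\nu$. Hence, with $\alpha:=\tau\lambda$,
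\begin{equation}\label{eq:update}
\pi^n=\pi_f\quad\Longrightarrow\quad\pi^{n+1}=\pi_{(1-\alpha)f+\alpha Q_{\theta^{n+1}}}.
\end{equation}
We call the scheme \emph{stable} if $\sup_n\big(|\theta^n|_2+\|\KL(\pi^n|\mu)\|\big)<\infty$. The assumptions are those of \cite{zss}.

\begin{assumption}\label{as:eig}
The smallest eigenvalue $\lambda_\beta$ of $\int\phi\phi^\top d\beta$ is positive.
\end{assumption}

\begin{assumption}\label{as:phi}
The features satisfy $|\phi|_2\le1$ everywhere.
\end{assumption}

\begin{assumption}[Realisability]\label{as:real}
Each $\pi\in\Pi_\mu$ has a parameter $\theta_\pi\in\mathbb R^N$ with $Q^\pi=Q_{\theta_\pi}$.
\end{assumption}

\emph{Throughout, Assumptions \ref{as:eig} and \ref{as:phi} are in force, $0<h\le1$ and $0<\alpha<1$.} The two assumptions give $\lambda_\beta\le1$ and
\begin{equation}\label{eq:norms}
\sqrt{\lambda_\beta}\,|\theta|_2\le\|Q_\theta\|_{L^2(\beta)}\le\|Q_\theta\|\le|\theta|_2 .
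\end{equation}
We use the constants
\[
\sigma=(1-\gamma)\lambda_\beta,\qquad
L=\frac{2}{(1-\gamma)\sqrt{\lambda_\beta}},\qquad
r=1-\frac{(1-\gamma)\alpha}{2},\qquad
q_n=(1-h\sigma)^{M(n)/2}.
\]
The results of \cite{zss} are phrased with $\Gamma=(1-\sqrt\gamma)\sigma<\sigma<1$. Those that we reprove all require $h<\Gamma$, so the condition $h\le1$ loses nothing.

The value gap and, under Assumption \ref{as:real}, the scaled critic error are
\[
D_n=\|V^{\pi^n}-V^*\|,\qquad e_n=\frac{2}{1-\gamma}\,|\theta^{n+1}-\theta_{\pi^n}|_2 .
\]

\begin{lemma}[Critic]\label{lem:critic}
For $\pi\in\Pi_\mu$, the map $\theta\mapsto\theta-h\,g(\theta,\pi)$ is Lipschitz with constant $\sqrt{1-h\sigma}$. Under Assumption \ref{as:real} it fixes $\theta_\pi$, and
\begin{equation}\label{eq:critic}
e_{n+1}\le q_{n+1}\big(e_n+L\|V^{\pi^{n+1}}-V^{\pi^n}\|\big).
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:critic}. The next lemma contains the main idea.

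\begin{lemma}[Actor]\label{lem:actor}
Under Assumption \ref{as:real} there are $f_n,\widehat Q_n\in B_b(S\times A)$, with $f_0$ depending only on $\pi^0$ and the regularised MDP, such that $\pi^n=\pi_{f_n}$ and
\begin{equation}\label{eq:order}
f_{n+1}=(1-\alpha)f_n+\alpha\widehat Q_n,\qquad
Q^{\pi^n}\le\widehat Q_n\le Q^{\pi^n}+e_n,\qquad
Q^*\le Q^{\pi^n}\le f_n .
\end{equation}
The numbers $x_n:=\|f_n-Q^*\|$ satisfy
\begin{equation}\label{eq:actor}
D_n\le x_n,\qquad x_{n+1}\le(1-\alpha)x_n+\alpha e_n+\alpha\gamma D_n .
\end{equation}
If $(x_n)$ and $(e_n)$ are bounded, the scheme is stable.
\end{lemma}
The proof is in Appendix \ref{app:actor}.

\section{Single loop actor-critic}\label{sec:single}

In this section $M\equiv1$.

\subsection{Stability}

The first result does not need realisability.

\begin{theorem}\label{thm:single_stable}
The single loop scheme is stable if $4\gamma<\sigma$. It is also stable if $A$ is finite and $\mu$ charges every action.
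\end{theorem}
The proof is in Appendix \ref{app:single_stable}. The theorem contains \cite[Corollary 3.2]{zss}, and also \cite[Theorem 3.4]{zss}, whose hypothesis $32\gamma^2<\Gamma^2$ implies $4\gamma<\sigma$.

\subsection{Convergence}

With realisability, a slow actor removes the restriction on $\gamma$.

\begin{theorem}\label{thm:single_conv}
Under Assumption \ref{as:real} there are $R\ge0$ and $\eta>0$, independent of $h$ and $\lambda$, such that for $\lambda\le\eta h$ the single loop scheme is stable and $D_n\le Rr^n$. Whatever the ratio $\lambda/h$,
\[
\min_{0\le k<n}D_k\le R\Big(r^{n-1}+\frac{\lambda}{\eta h}\Big),\qquad n\ge1 .
\]
\end{theorem}
The proof is in Appendix \ref{app:single_conv}. Since $h\le1$ and $\sqrt n\,r^{n-1}$ is bounded, this gives the bound $C\big((nh)^{-1/2}+\lambda/h\big)$ of \cite[Theorem 3.7]{zss}. As in the proof given there, realisability is used and $C$ depends on $\lambda$.

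\section{Double loop actor-critic}\label{sec:double}

\subsection{Stability}

The number of TD steps need not grow. It is enough that it reaches a threshold which does not depend on the initial data.

\begin{theorem}\label{thm:stable}
Suppose that Assumption \ref{as:real} holds and that, for all sufficiently large $n$,
\begin{equation}\label{eq:threshold}
M(n)\ge\frac{2}{h\sigma}\log\frac{2L}{(1-\gamma)\alpha(1-\alpha)} .
\end{equation}
Then the scheme is stable, and there is $C<\infty$ with $D_n\le Cr^n$ for all $n$.
\end{theorem}
The proof is in Appendix \ref{app:stable}. With a constant schedule, accuracy $\varepsilon$ thus costs $O(\log(1/\varepsilon))$ TD steps in total.

\subsection{Convergence}

When the contraction factors of the critic are summable, the same inequality gives a better exponent.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{as:real} holds and $\sum_nq_n<\infty$. Then the scheme is stable, and there is $C<\infty$ with
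\[
\|V^{\pi^n}-V^*\|\le C(1-\tau\lambda)^{2n}\qquad\text{for all }n .
\]
\end{theorem}
The proof is in Appendix \ref{app:sharp}. We now specialise to the schedules of \cite{zss}, writing $\kappa$ for the schedule constant that is called $c$ there.

\begin{corollary}\label{cor:zss}
Suppose that Assumption \ref{as:real} holds, and take any $\kappa>0$ and $\rho\in\mathcal P(S)$.
\begin{enumerate}
\item[(a)] If $M(n)\ge\frac4{h\Gamma}\log(\kappa(n+1))$ for all $n$, then the scheme is stable and, for some $a<\infty$,
\[
\min_{0\le k<n}V^{\pi^k}(\rho)-V^*(\rho)\le\frac an,\qquad n\ge1 .
\]
\item[(b)] If $M(n)\ge\frac{4\kappa}{h\Gamma}(n+1)$ for all $n$, and $\xi>0$ satisfies
\begin{equation}\label{eq:exponent}
\min\{1/\xi,\kappa\}\le-2\log(1-\tau\lambda),
\end{equation}
then, for some $b<\infty$,
\[
V^{\pi^n}(\rho)-V^*(\rho)\le b\,e^{-\min\{1/\xi,\kappa\}n},\qquad n\ge0 .
\]
\end{enumerate}
\end{corollary}
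The proof is in Appendix \ref{app:cor}. Part (a) gives Theorems 4.4 and 4.5 of \cite{zss}, the second of which inherits the condition $0<\tau\lambda<1$ from the first. Part (b) gives Theorem 4.6 there, as Remark \ref{rem:step} explains. First we show that neither Theorem \ref{thm:sharp} nor \eqref{eq:exponent} admits a better exponent.

\begin{example}\label{ex:sharp}
Take one state, $A=\{-1,1\}$, $\mu$ uniform, $c=0$, $N=1$ and $\phi\equiv1$. Then $V^\pi=\frac{\tau}{1-\gamma}\KL(\pi|\mu)$ and $V^*=0$. Each $Q^\pi=\gamma V^\pi$ is constant, so all three assumptions hold. Let $\pi^0(a)\propto e^a$. Since every $Q_\theta$ is constant, \eqref{eq:update} gives $\pi^n(a)\propto e^{t_na}$ with $t_n=(1-\tau\lambda)^n$, for any schedule $M$. Hence
\[
V^{\pi^n}-V^*=\frac{\tau}{1-\gamma}\big(t_n\tanh t_n-\log\cosh t_n\big)\sim\frac{\tau}{2(1-\gamma)}(1-\tau\lambda)^{2n}.
\]
\end{example}

\begin{remark}\label{rem:step}
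In \cite[Theorem 4.6]{zss}, $\xi$ is an upper bound for the density, with respect to $\rho$, of the state occupancy measure of $\pi^*$. The statement there asks for $\tau\lambda\le(\xi-1)/\xi$, whereas its proof uses $\tau\lambda>1/\xi$. The latter condition implies \eqref{eq:exponent}, because $-2\log(1-\tau\lambda)\ge2\tau\lambda$. Condition \eqref{eq:exponent} also holds for every $\xi$ if one chooses $\kappa\le2\tau\lambda$, which Corollary \ref{cor:zss} permits.

For a given $\kappa$, the printed condition alone is not enough. In Example \ref{ex:sharp} the density equals $1$, so every $\xi\ge1$ is allowed, and the conclusion is false whenever \eqref{eq:exponent} fails, as it does for small $\lambda$. Part (b) therefore proves the bound for exactly those values of $\tau\lambda$, $\xi$ and $\kappa$ for which it is true in general.
\end{remark}

\section{Conclusion and future directions}

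Shifting the critic's outputs keeps their running average above the $Q$-function of the current policy. This ordering reduces the actor to a scalar recursion whose coefficients do not depend on the size of the iterates, so stability becomes a consequence of convergence. As in \cite{zss}, the semi-gradient is computed exactly, and the convergence results rely on realisability. The recursion \eqref{eq:actor} uses only a supremum norm bound on each critic error, so it may also be useful for sampled or misspecified critics.

\appendix

\section{Notation}\label{app:notation}

We write $B_b(E)$ for the bounded Borel functions on $E$, $\mathcal P(E)$ for the probability measures on $E$, and $\mathcal P(E|F)$ for the probability kernels from $F$ to $E$. Inequalities between functions are pointwise, and $|\cdot|_2$ is the Euclidean norm. Kernels act by integration:
\[
(\pi f)(s)=\int_Af(s,a)\,\pi(da|s),\qquad
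(Pv)(s,a)=\int_Sv(s')\,P(ds'|s,a),\qquad
P^\pi f=P(\pi f).
\]
The measure $\beta P^\pi$ is defined by $\int f\,d(\beta P^\pi)=\int P^\pi f\,d\beta$, and $V(\rho)=\int V\,d\rho$. The relative entropy is $\KL(m|m')=\int\log\frac{dm}{dm'}\,dm$ if $m\ll m'$, and $+\infty$ otherwise. For policies, $\KL(\pi|\pi')$ is the function $s\mapsto\KL(\pi(\cdot|s)|\pi'(\cdot|s))$, and $\mu$ is regarded as a policy in $\Pi_\mu$. With $|m-m'|_{\mathrm{TV}}=\sup_{\|w\|\le1}\int w\,d(m-m')$, Pinsker's inequality reads $|m-m'|_{\mathrm{TV}}^2\le2\KL(m|m')$.

\section{Technical Details}

Both facts in this appendix are standard, and we include their proofs.

\begin{lemma}[Gibbs identity]\label{lem:gibbs}
For $f\in B_b(S\times A)$ and $\pi\in\Pi_\mu$,
\begin{equation}\label{eq:gibbs}
\pi f+\tau\KL(\pi|\mu)=\pi_ff+\tau\KL(\pi_f|\mu)+\tau\KL(\pi|\pi_f).
\end{equation}
In particular $\T^{\pi_f}f\le\T^\pi f$ and $\tau\KL(\pi_f|\mu)\le2\|f\|$.
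\end{lemma}
\begin{proof}
The function $f+\tau\log\frac{d\pi_f}{d\mu}$ does not depend on the action, so its integrals under $\pi$ and $\pi_f$ agree. This is \eqref{eq:gibbs}. Both inequalities follow by dropping the last term, the second with $\pi=\mu$.
\end{proof}

The next lemma is needed only for Theorems \ref{thm:single_conv} and \ref{thm:sharp}. The identity in its proof is the one-step form of the performance difference lemma \cite{kakade,fisher}, and for $f=Q^*$ it is the soft sub-optimality identity of \cite{mei}.

\begin{lemma}\label{lem:perturb}
Let $f,f'\in B_b(S\times A)$, $\pi=\pi_f$, $\pi'=\pi_{f'}$ and $\delta=\|f-f'\|$. Then
\[
\|V^{\pi'}-V^\pi\|\le\frac{\delta\,(\delta+\|Q^\pi-f\|)}{\tau(1-\gamma)} .
\]
\end{lemma}
\begin{proof}
At a fixed state let $J=\KL(\pi'|\pi)+\KL(\pi|\pi')$ and $t=|\pi'-\pi|_{\mathrm{TV}}$. Adding \eqref{eq:gibbs} for the pairs $(f,\pi')$ and $(f',\pi)$ gives $\tau J=(\pi'-\pi)(f-f')\le\delta t$, and Pinsker's inequality gives $t^2\le J$. Thus $t\le\delta/\tau$ and $\tau J\le\delta^2/\tau$. By \eqref{eq:bellman} and \eqref{eq:gibbs},
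\[
V^{\pi'}-V^\pi=\pi'(Q^{\pi'}-Q^\pi)+(\pi'-\pi)(Q^\pi-f)+\tau\KL(\pi'|\pi).
\]
In absolute value the three terms are at most $\gamma\|V^{\pi'}-V^\pi\|$, $\delta\|Q^\pi-f\|/\tau$ and $\delta^2/\tau$. Take the supremum over states and rearrange.
\end{proof}

\section{Proofs of Section \ref{sec:scheme}}

\subsection{Proof of Lemma \ref{lem:critic}}\label{app:critic}
\begin{proof}
Given $\theta,\theta'$, put $v=\theta-\theta'$, $u=Q_v$, $w=u-\gamma P^\pi u$ and $\nu=d^\pi_\beta$. Then $G:=g(\theta,\pi)-g(\theta',\pi)=\int w\phi\,d\nu$, so $\langle v,G\rangle=\int uw\,d\nu$ and $|G|_2^2\le\int w^2d\nu$. Jensen's inequality and the identity $\nu=(1-\gamma)\beta+\gamma\nu P^\pi$ give
\[
\int(u-w)^2d\nu=\gamma^2\int(P^\pi u)^2d\nu\le\gamma\int P^\pi(u^2)\,d\nu=\int u^2d\nu-(1-\gamma)\int u^2d\beta .
\]
Expanding the left side and using \eqref{eq:norms}, we get $2\langle v,G\rangle\ge|G|_2^2+\sigma|v|_2^2$. As $h\le1$,
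\[
|v-hG|_2^2\le(1-h\sigma)|v|_2^2-h(1-h)|G|_2^2\le(1-h\sigma)|v|_2^2 .
\]
Under Assumption \ref{as:real} we have $g(\theta_\pi,\pi)=0$, because $\T^\pi Q^\pi=Q^\pi$. Therefore
\[
|\theta^{n+2}-\theta_{\pi^{n+1}}|_2\le q_{n+1}\big(|\theta^{n+1}-\theta_{\pi^n}|_2+|\theta_{\pi^n}-\theta_{\pi^{n+1}}|_2\big).
\]
By \eqref{eq:norms}, $\sqrt{\lambda_\beta}\,|\theta_{\pi^n}-\theta_{\pi^{n+1}}|_2\le\|Q^{\pi^n}-Q^{\pi^{n+1}}\|\le\|V^{\pi^n}-V^{\pi^{n+1}}\|$, and \eqref{eq:critic} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:actor}}\label{app:actor}
\begin{proof}
By \eqref{eq:norms}, $\|Q_{\theta^{n+1}}-Q^{\pi^n}\|\le\frac{1-\gamma}2e_n$. So the shifted estimate $\widehat Q_n:=Q_{\theta^{n+1}}+\frac{1+\gamma}2e_n$ satisfies
\[
\gamma e_n\le\widehat Q_n-Q^{\pi^n}\le e_n ,
\]
and \eqref{eq:T} gives $\T^{\pi^n}\widehat Q_n\le Q^{\pi^n}+\gamma e_n\le\widehat Q_n$.

Choose $f_0$ with $\pi^0=\pi_{f_0}$. Adding a constant $k$ to $f_0$ raises $f_0-\T^{\pi^0}f_0$ by $(1-\gamma)k$, so we may assume $\T^{\pi^0}f_0\le f_0$. Define $f_{n+1}=(1-\alpha)f_n+\alpha\widehat Q_n$. Constants do not affect policies, so \eqref{eq:update} gives $\pi^n=\pi_{f_n}$ for all $n$. If $\T^{\pi^n}f_n\le f_n$, then by Lemma \ref{lem:gibbs}, and because $\T^{\pi^n}$ is affine,
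\[
\T^{\pi^{n+1}}f_{n+1}\le\T^{\pi^n}f_{n+1}=(1-\alpha)\T^{\pi^n}f_n+\alpha\T^{\pi^n}\widehat Q_n\le f_{n+1}.
\]
Induction and \eqref{eq:comparison} give $Q^{\pi^n}\le f_n$ for all $n$, which completes \eqref{eq:order}.

From \eqref{eq:bellman}, \eqref{eq:order}, \eqref{eq:gibbs} and $Q^{\pi^n}-Q^*\le\gamma D_n$ we now read off \eqref{eq:actor}:
\begin{gather*}
V^*\le V^{\pi^n}\le\pi^nf_n+\tau\KL(\pi^n|\mu)\le\pi^*f_n+\tau\KL(\pi^*|\mu)\le V^*+x_n,\\
0\le f_{n+1}-Q^*=(1-\alpha)(f_n-Q^*)+\alpha(\widehat Q_n-Q^*)\le(1-\alpha)x_n+\alpha(e_n+\gamma D_n).
\end{gather*}
Finally, Lemma \ref{lem:gibbs} and \eqref{eq:norms} give
\[
\tau\KL(\pi^n|\mu)\le2(\|Q^*\|+x_n),\qquad
|\theta^{n+1}|_2\le e_n+|\theta_{\pi^n}|_2\le e_n+\lambda_\beta^{-1/2}(\|Q^*\|+x_n),
\]
which proves the last assertion.
\end{proof}

\section{Proofs of Section \ref{sec:single}}

\subsection{Proof of Theorem \ref{thm:single_stable}}\label{app:single_stable}
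\begin{proof}
Apply the Lipschitz bound of Lemma \ref{lem:critic} to the points $\theta^n$ and $0$. Since $\sqrt{1-h\sigma}\le1-h\sigma/2$ and $|g(0,\pi)|_2\le\|\T^\pi0\|$,
\[
|\theta^{n+1}|_2\le\Big(1-\frac{h\sigma}2\Big)|\theta^n|_2+h\big(\|c\|+\gamma\tau\|\KL(\pi^n|\mu)\|\big).
\]
For finite $A$ we have $\KL(\pi^n|\mu)\le-\log\min_a\mu(a)$, and stability follows.

Now let $4\gamma<\sigma$. Write $\pi^0=\pi_{u_0}$ and $u_{n+1}=(1-\alpha)u_n+\alpha Q_{\theta^{n+1}}$. Then $\pi^n=\pi_{u_n}$ by \eqref{eq:update}, and $\tau\KL(\pi^n|\mu)\le2\|u_n\|$ by Lemma \ref{lem:gibbs}. Set $K=\max\{|\theta^0|_2,\|u_0\|,2\|c\|/(\sigma-4\gamma)\}$. If $|\theta^n|_2$ and $\|u_n\|$ are at most $K$, the display gives $|\theta^{n+1}|_2\le K$, and then $\|u_{n+1}\|\le K$. Both bounds therefore hold for all $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single_conv}}\label{app:single_conv}
\begin{proof}
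Set
\[
R=\max\Big\{x_0,\frac{4|\theta^0-\theta_{\pi^0}|_2}{(1-\gamma)^2}\Big\},\qquad
\eta=\frac{\sigma}{\tau+8LR(1-\gamma)^{-2}},\qquad R_n=Rr^n .
\]
For $\lambda\le\eta h$ we show by induction that $x_n\le R_n$ and $e_n\le\frac{1-\gamma}2R_n$. The case $n=0$ holds because $|\theta^1-\theta_{\pi^0}|_2\le|\theta^0-\theta_{\pi^0}|_2$. Given the claim for $n$, \eqref{eq:actor} yields $x_{n+1}\le R_{n+1}$. By \eqref{eq:order}, the functions $f_n$, $Q^{\pi^n}$ and $\widehat Q_n$ all lie between $Q^*$ and $Q^*+R_n$, the last because $\gamma D_n+e_n\le R_n$. Hence $\|f_{n+1}-f_n\|\le\alpha R_n$ and $\|Q^{\pi^n}-f_n\|\le R_n$, and Lemma \ref{lem:perturb} gives $\|V^{\pi^{n+1}}-V^{\pi^n}\|\le2\lambda RR_n/(1-\gamma)$. By \eqref{eq:critic} and the choice of $\eta$,
\[
e_{n+1}\le\Big(1-\frac{h\sigma}2+\frac{4LR\lambda}{(1-\gamma)^2}\Big)\frac{1-\gamma}2R_n
\le\Big(1-\frac\alpha2\Big)\frac{1-\gamma}2R_n\le\frac{1-\gamma}2R_{n+1}.
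\]
This closes the induction, and Lemma \ref{lem:actor} gives stability and $D_n\le Rr^n$. If instead $\lambda>\eta h$, the bound on the minimum follows from $D_0\le x_0\le R$.
\end{proof}

\section{Proofs of Section \ref{sec:double}}

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}
\begin{proof}
Let $W_n=x_n+\frac{\alpha}{1-\alpha}e_n$. By \eqref{eq:actor}, $D_n\le W_n$ and
\[
x_{n+1}\le(1-\alpha)W_n+\alpha\gamma D_n .
\]
In particular $D_{n+1}\le x_{n+1}\le W_n$, so $V^{\pi^n}$ and $V^{\pi^{n+1}}$ both lie between $V^*$ and $V^*+W_n$. Then \eqref{eq:critic} and $L\ge1$ give
\[
\frac\alpha{1-\alpha}e_{n+1}\le q_{n+1}\Big(1+\frac{\alpha L}{1-\alpha}\Big)W_n\le\frac{Lq_{n+1}}{1-\alpha}W_n .
\]
Adding the two displays, we find that for every schedule $M$,
\begin{equation}\label{eq:master}
W_{n+1}\le\Big(1-\alpha+\frac{Lq_{n+1}}{1-\alpha}\Big)W_n+\alpha\gamma D_n .
\end{equation}
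Since $q_n\le e^{-h\sigma M(n)/2}$, condition \eqref{eq:threshold} implies $\frac{Lq_n}{1-\alpha}\le\frac{(1-\gamma)\alpha}2$. With $D_n\le W_n$, this gives $W_{n+1}\le rW_n$ for all large $n$. Every $W_n$ is finite, so $D_n\le W_n\le Cr^n$ for some $C$ and all $n$. The scheme is stable by the last assertion of Lemma \ref{lem:actor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
As $q_n\to0$, we have $M(n)\to\infty$. The preceding proof thus gives stability and $\sum_nW_n<\infty$. Lemma \ref{lem:perturb} with $f=Q^*=Q^{\pi^*}$ and $f'=f_n$ gives
\begin{equation}\label{eq:quadratic}
D_n\le\frac{W_n^2}{\tau(1-\gamma)} .
\end{equation}
Inserting this in \eqref{eq:master}, we get $W_{n+1}\le(1-\alpha)\big(1+C'(q_{n+1}+W_n)\big)W_n$ for a constant $C'$. Hence
\[
W_n\le(1-\alpha)^nW_0\exp\Big(C'\sum_{k=0}^\infty(q_{k+1}+W_k)\Big).
\]
The series converges, and \eqref{eq:quadratic} finishes the proof.
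\end{proof}

\subsection{Proof of Corollary \ref{cor:zss}}\label{app:cor}
\begin{proof}
Since $\Gamma<\sigma$, we have $q_n\le e^{-h\Gamma M(n)/2}$. This is at most $(\kappa(n+1))^{-2}$ in case (a) and at most $e^{-2\kappa(n+1)}$ in case (b). In both cases Theorem \ref{thm:sharp} gives stability and $V^{\pi^n}(\rho)-V^*(\rho)\le C(1-\tau\lambda)^{2n}$. Part (a) follows because $n(1-\tau\lambda)^{2(n-1)}$ is bounded, and part (b) follows from \eqref{eq:exponent}.
\end{proof}

\end{document}
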